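# Clock Resolution Limits for Multicast Topology Inference

Claude

*Autonomous unpublished manuscript*

**Abstract—** Delay measurements help to identify a multicast tree when packet losses are too rare to do so. We determine how coarse the clock that records them may be. We assume independent link delays, each with finite variance and an atom at zero, and unknown propagation delays. End-to-end delays are rounded to a tick τ. If the delay on every interior link has standard deviation at least τ, the topology is identifiable, whatever the size of the tree. The constant is optimal: for any smaller one, exponentially many lossless trees can yield identically distributed measurements. If probes leave at a uniformly random phase of the tick, the threshold for binary trees becomes exactly τ/2. For a fixed phase, we also show that rounding can be costly arbitrarily far above the threshold. It can force the number of probes to grow inversely with the probability that a path is idle, a dependence that our classifier attains and that exact delays avoid.

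**Keywords.** Multicast Tree, Topology Inference, Clock Resolution, Identifiability, Lower Bounds.

## I. INTRODUCTION

**Background and Motivation.** Receivers of a multicast probe share whatever happens to it on the common part of their paths. This was first used to reconstruct the distribution tree from losses [14], [6], and then from delays [5]. Duffield, Horowitz and Lo Presti [4] combined the two. At each grouping step, their joint classifier chooses between loss and *utilization*, measured by whether a probe arrived without queueing. They prove consistency and report large savings in probes.

Their analysis assumes that zero queueing delay can be recognized exactly. Since clocks have finite resolution, their implementation accepts any delay within a tolerance τ of the minimum. They judge GPS clocks adequate for this purpose and NTP clocks inadequate. This raises two questions. How coarse a clock can the best possible classifier tolerate? When does delay stop adding anything to loss?

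Later theory also works with unrounded sums of link delays. Bhamidi, Rajagopal and Roch [1] recover a tree with $N$ receivers from $O(\log^5N)$ probes, when link delays are bounded and their variances are bounded below. Like Ni and Tatikonda [13], they use additive metrics such as the delay variance of [7]. Chen, Cao and Bu [2] give conditions for identifying link delay laws on a known tree. The discrete models of [11], [10] place each *link* delay on a grid, which preserves additivity.

A clock instead rounds the *sum*. A small upstream delay can push two receivers across a tick boundary and leave a third unaffected, so that the two appear to share a link. We know of no earlier identifiability threshold that accounts for this effect.

**Contribution.** We answer both questions for independent link delays with finite variance and an atom at zero. Let $s$ be a lower bound on the delay standard deviation of the interior links.

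1. *Exact thresholds.* With a fixed clock phase, the topology is always identifiable if and only if $s\ge\tau$. With a uniform random phase common to all receivers, binary topologies are always identifiable if and only if $s>\tau/2$ (Theorem 1). The counterexamples are lossless. When loss is added to them, no classifier distinguishes them better than the best one based on loss alone (Corollary 1).

2. *Loss and utilization do not reach the threshold.* Utilization indicators with tolerance τ can have the same law on two topologies however large $s/\tau$ is. Grouping by delay covariance can also fail at any ratio. We attain the fixed-phase threshold with the covariance of two receivers, conditioned on the minimum reading at a third.

3. *A threshold for individual laws.* Take any delay law on whole ticks with utilization at most 1/2 and an exponential moment. With a fixed phase, a lossless link with this law can be hidden if its standard deviation is below $\tau/2$, even if its occasional delays last many ticks. Above $\tau/2$, trees whose interior links have this law are identifiable (Theorem 4).

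4. *The cost of rounding.* Suppose the phase is fixed, there is no loss, and each path is idle with probability at least $p$. Fix $s>\tau$ and a sufficiently large bound on fourth central moments. For small $p$ and $\delta$, achieving error probability $\delta$ takes $\Theta(p^{-1}\log(N/\delta))$ probes in the worst case. With exact delays the factor $p^{-1}$ is absent (Theorems 5 and 6).

The use of minimum-delay probes comes from [5], [11], and that of covariances from [7]. The removal of rounding bias by a random phase is classical dithering [9]. What is new is the conditional test and the matching constructions.

**Measurement Requirement.** Our results concern clock resolution. Constant clock offsets may be unknown, but drift is not modeled. The lower bounds are worst-case constructions, and make no claim about typical networks.

**Structure of the Paper.** Section II gives the model and the main theorem. Section III presents the classifier, and Section IV the indistinguishable topologies. Section V bounds the number of probes, and Section VI concludes. Two proofs appear in the Appendix.

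## II. MODEL & IDENTIFIABILITY

**Tree Model.** We follow the notation of [4]. The tree $\mathcal T$ is rooted at the source, which has one child. Its leaves form the receiver set $R$, with $N=|R|\ge3$. Every other node is a *branch point* and has at least two children. The tree is *binary* if each branch point has exactly two.

Link $k$ joins node $k$ to its parent $f(k)$. It is *interior* if both ends are branch points. We write $j\prec k$ if $j$ is a proper descendant of $k$, $R(k)$ for the receivers at or below $k$, and $a(i,j)$ for the nearest common ancestor of $i$ and $j$. For distinct receivers, $ij|l$ means $a(i,j)\prec a(i,l)$. These relations determine the tree, since

$$R(a(i,j))=\{i,j\}\cup\{l: ij|l\text{ fails}\}\tag{1}$$

and every branch point has the form $a(i,j)$.

**Delay and Loss Model.** Link $k$ drops a probe with probability $\lambda_k\in[0,1)$. It has a queueing delay $Z_k\ge0$ with finite variance $\sigma_k^2$ and $P[Z_k=0]>0$. Its utilization is $P[Z_k>0]$. All drops and delays are independent, and probes are independent and identically distributed. Put $Y_k=\sum_{j\succeq k}Z_j$. Unlike the canonical trees of [4], ours may have lossless links.

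**Clock Model.** From now on the tick is the unit of time, so $\tau=1$. Receiver $i$ has an unknown constant *offset* $d_i$, comprising propagation delay and clock offset. If the probe reaches $i$, we observe the *reading*

$$X_i=\lfloor\Theta_i+d_i+Y_i\rfloor .$$

We consider three models of the unobserved phases $\Theta_i$.

- *Fixed phase:* $\Theta_i=0$, as when probes are sent on a tick or exact delays are binned.
- *Common phase:* $\Theta_i=\Theta$ is uniform on $[0,1)$, as when probes are sent at random times.
- *Independent phases:* the $\Theta_i$ are independent and uniform on $[0,1)$.

Random phases are drawn afresh for each probe, independently of everything else.

**Identifiability.** A *network* is a tree together with its link laws and offsets. A class of networks is *identifiable* if any two members with the same law of observations have the same tree. The observations determine the law of $X=(X_i)_{i\in R}$, because we can condition on the probe reaching all receivers.

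**Theorem 1:** *Let $s>0$, and consider all binary networks with $\sigma_k\ge s$ on every interior link.*

*(i) With a fixed phase, this class is identifiable if and only if $s\ge1$. The "if" part also holds for non-binary trees.*

*(ii) With a common phase, it is identifiable if and only if $s>1/2$.*

*(iii) With independent phases, it is identifiable for every $s>0$.*

Sufficiency is proved in Section III and necessity in Section IV. Part (iii) is a routine consequence of dithering, included for comparison.

**The Three-Receiver Tree.** Our examples start from the tree $12|3$. We denote its root link delay by $Z_{\rm top}$, its interior link delay by $Z_{\rm mid}$, and its leaf link delays by $Z_1,Z_2,Z_3$. Exchanging the names of receivers 2 and 3 gives the *mirror* network, with topology $13|2$.

Call a random triple *symmetric* if exchanging its last two coordinates preserves its law. If the readings are symmetric, they have the same law in the network and in its mirror.

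## III. TOPOLOGY INFERENCE FROM ROUNDED DELAYS

**Failure of Utilization with a Tolerance.** Once the minimum delay has been found, the implementation in [4] uses the indicators $I_i=\mathbf 1\{Y_i\le1\}$. Take any $D>1$. Let each of $Z_{\rm top},Z_1,Z_3$ equal $0.6$ with probability $1/2$. Let $Z_{\rm mid}=D$ with probability $\rho$, and $Z_2=D$ with probability $1/6$. All delays are otherwise zero.

Put $J=\mathbf 1\{Z_{\rm mid}=0\}$, $K_2=\mathbf 1\{Z_2=0\}$, and $K_i=\mathbf 1\{Z_{\rm top}+Z_i\le1\}$ for $i=1,3$. Then $(I_1,I_2,I_3)=(JK_1,JK_2,K_3)$.

We have $EK_1=EK_3=3/4$ and $EK_1K_3=5/8$. Hence $(K_1,K_3)$ has the law of $(J'K_1',J'K_3')$, where $J',K_1',K_3'$ are independent Bernoulli variables with means $9/10,5/6,5/6$. It follows that

$$(I_1,I_2,I_3)\overset{d}{=}(JJ'K_1',\ JK_2,\ J'K_3').$$

For $\rho=1/10$ this triple is symmetric, although the interior standard deviation $0.3D$ is arbitrarily large.

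For $\rho=1/20$, the ratios $EI_i\,EI_j/E[I_iI_j]$ equal $19/20$, $9/10$ and $1$ for the pairs $12$, $13$ and $23$. The utilization classifier groups the pair with the smallest ratio, so it converges to the wrong tree. This does not contradict the theorems of [4], which concern zero tolerance.

**Failure of Plain Covariance.** Take a fixed phase, offsets $(0,0,1/2)$ and zero leaf delays. Let $Z_{\rm mid}$ be integer-valued with variance $\sigma^2$. Let $Z_{\rm top}$ be uniform on $\{0,m+1/2\}$ for an integer $m>4\sigma^2$. Then

$$\operatorname{Cov}(X_1,X_3)-\operatorname{Cov}(X_1,X_2)=m/4-\sigma^2>0,$$

and grouping by largest covariance gives the wrong tree.

**Deterministic Reconstruction with a Fixed Phase.** In the last example, a rounding error is correlated with a large upstream delay. We remove that delay by conditioning. Let $E_l=\{X_l=\lfloor d_l\rfloor\}$ be the event that receiver $l$ has its smallest possible reading. Then

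$$\{Y_l=0\}\subseteq E_l\subseteq\{Y_l<1\}.$$

Thus $E_l$ has positive probability, and the law of $X$ determines

$$C(i,j|l):=\operatorname{Cov}(X_i,X_j\mid E_l).$$

**Theorem 2:** *Assume a fixed phase, and let $i,j,l$ be distinct receivers of any network.*

*(i) If $ij|l$ fails, then $C(i,j|l)\le1/4$.*

*(ii) If $ij|l$ holds and $k=a(i,j)$ has $\sigma_k\ge1$, then $C(i,j|l)>(\sigma_k-1/2)^2\ge1/4$.*

*(iii) If $ij|l$ holds and $Z_k$ is integer-valued for $k=a(i,j)$, then $C(i,j|l)\ge\sigma_k^2$.*

**Proof:** For an ancestor $k$ of $i$, define

$$h_{ik}(y)=E\lfloor d_i+y+Y_i-Y_k\rfloor .$$

This function is nondecreasing and satisfies $h_{ik}(y+1)=h_{ik}(y)+1$. Moreover,

$$h_{ik}(y)=y+\text{const}-e_{ik}(y),\qquad 0\le e_{ik}(y)<1,\tag{2}$$

where $e_{ik}(y)$ is the expected fractional part of the quantity being rounded. All moments below are conditional on $E_l$.

(i) Put $k=a(i,l)$ and $k'=a(j,l)$. Since $l\in R(a(i,j))$, the paths from $k$ to $i$, from $k'$ to $j$, and from the source to $l$ are pairwise link-disjoint. Conditioning on the delays along the last path gives

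$$C(i,j|l)=\operatorname{Cov}\big(h_{ik}(Y_k),h_{jk'}(Y_{k'})\big).$$

On $E_l$, both $Y_k$ and $Y_{k'}$ lie in $[0,1)$. Each argument of the covariance therefore ranges over an interval of length at most 1, and has variance at most $1/4$. The Cauchy–Schwarz inequality gives the claim.

(ii) Now $Y_i-Y_k$, $Y_j-Y_k$ and $(Y_k,Y_l)$ are independent, so

$$C(i,j|l)=\operatorname{Cov}\big(h_{ik}(Y_k),h_{jk}(Y_k)\big).\tag{3}$$

Let $y,u,v\in L^2$ be the centered versions of $Y_k$, $e_{ik}(Y_k)$ and $e_{jk}(Y_k)$. Link $k$ is not on the path to $l$, so $Z_k$ is independent of $(Y_{f(k)},Y_l)$. Hence $\|y\|\ge\sigma_k$. A variable with values in $[0,1)$ has variance strictly below $1/4$, so $\|u\|,\|v\|<1/2$.

Put $w=(u+v)/2$ and $t=\|w\|\le1/2$. Then

$$C(i,j|l)=\langle y-u,y-v\rangle=\|y-w\|^2+\|w\|^2-\frac{\|u\|^2+\|v\|^2}{2}>(\sigma_k-t)^2+t^2-\frac14 .$$

Because $\sigma_k\ge1$, the last expression is nonincreasing in $t\in[0,1/2]$. Its value at $t=1/2$ is $(\sigma_k-1/2)^2$.

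(iii) Here $h_{ik}(Y_k)=Z_k+h_{ik}(Y_{f(k)})$, and likewise for $j$. By (3), $C(i,j|l)$ equals $\sigma_k^2$ plus the covariance of two nondecreasing functions of $Y_{f(k)}$. Such a covariance is nonnegative. ∎

This gives the Conditional Covariance Classifier (CC) of Figure 1.

> 1. *Input:* the values $C(i,j|l)$ and a threshold $t$.
> 2. **foreach** pair $\{i,j\}\subset R$ **do** $S(i,j):=\{i,j\}\cup\{l: C(i,j|l)\le t\}$.
> 3. *Output:* the tree whose branch points are the distinct sets $S(i,j)$, ordered by inclusion.
>
> Fig. 1. The Conditional Covariance Classifier.

By (1) and Theorem 2, CC with $t=1/4$ reconstructs every tree whose interior links have $\sigma_k\ge1$. This proves sufficiency in Theorem 1(i).

**Deterministic Reconstruction with Random Phases.** For a real $y$ with fractional part $\phi$,

$$\lfloor\Theta+y\rfloor=\lfloor y\rfloor+\mathbf 1\{\Theta\ge1-\phi\}.$$

Given all delays, $X_i$ therefore has mean $d_i+Y_i$. With a common phase, the conditional covariance of $X_i$ and $X_j$ has the form $\min(\phi_i,\phi_j)-\phi_i\phi_j\in[0,1/4]$. Consequently

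$$0\le\operatorname{Cov}(X_i,X_j)-\operatorname{Var}Y_{a(i,j)}\le1/4.\tag{4}$$

In a binary tree, each triple of receivers satisfies exactly one relation $ij|l$, and then $\operatorname{Var}Y_{a(i,j)}\ge\operatorname{Var}Y_{a(i,l)}+s^2$. If $s>1/2$, (4) shows that $\{i,j\}$ has the strictly largest covariance in the triple.

With independent phases the middle term of (4) is zero, and any $s>0$ suffices. This proves sufficiency in Theorem 1(ii), and Theorem 1(iii).

## IV. INDISTINGUISHABLE TOPOLOGIES

### A. Sharpness of the Thresholds

Let $k$ be an interior link of a binary tree $\mathcal T$. Let $k_1,k_2$ be the children of node $k$, and $k_3$ its sibling. The *exchange at $k$* swaps the subtrees at $k_2$ and $k_3$ to give a different tree $\mathcal T'$. Every link keeps the name of its lower endpoint. A receiver's paths in the two trees can differ only in whether they contain link $k$.

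**Theorem 3:** *Assume either a fixed phase and $s<1$, or a common phase and $s\le1/2$. For every binary tree $\mathcal T$ and every exchange $\mathcal T'$, there are networks on $\mathcal T$ and $\mathcal T'$, with $\sigma_j\ge s$ on all links, whose readings have the same law. In the fixed-phase case there are $2^{\lfloor N/3\rfloor}$ such networks with distinct binary topologies and one common law.*

**Proof:** *Three receivers, fixed phase.* Choose $r\in(0,1)$ and $\varepsilon\in(0,1/3)$. Let $G$ and $B$ be independent, with

$$P[G=g]=(1-r)r^g\quad(g\ge0),\qquad P[B=1]=1-P[B=0]=\frac r{1+r}.$$

Take zero leaf delays, offsets $(\varepsilon,0,\varepsilon)$, and

$$Z_{\rm top}=\max(G-\varepsilon,0),\qquad Z_{\rm mid}=(2-2\varepsilon)B.$$

The readings are as follows.

| | $B=0$ | $B=1$ |
|---|---|---|
| $G=0$ | $(0,0,0)$ | $(1,1,0)$ |
| $G=g\ge1$ | $(g,g-1,g)$ | $(g+1,g+1,g)$ |

For each $g\ge1$, the outcomes $(g,g-1,g)$ and $(g,g,g-1)$ both have probability $(1-r)r^g/(1+r)$. The only other outcome is $(0,0,0)$, so the readings are symmetric.

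The standard deviation of $Z_{\rm mid}$ is $(2-2\varepsilon)\sqrt r/(1+r)$. That of $Z_{\rm top}$ is at least $\sqrt r/(1-r)-\varepsilon$. Both exceed $s$ when $r$ is near 1 and $\varepsilon$ is small.

*General trees, fixed phase.* Give links $f(k)$ and $k$ the delays $Z_{\rm top}$ and $Z_{\rm mid}$. Make every other delay uniform on $\{0,2\}$. Assign offset $\varepsilon$ to $R(k_1)\cup R(k_3)$ in $\mathcal T$, and to $R(k_1)\cup R(k_2)$ in $\mathcal T'$. All other offsets are zero.

Integer delays commute with rounding, so the links other than $k$ and $f(k)$ add the same amount to each reading in both trees. For a receiver in $R(k_m)$, the remainder in $\mathcal T$ is coordinate $m$ of the triple above. In $\mathcal T'$, coordinates 2 and 3 are exchanged. For all other receivers the remainder is zero. The triple is symmetric and independent of the other links, so the laws agree.

For the last assertion, take a binary tree containing $\lfloor N/3\rfloor$ disjoint three-receiver subtrees. Apply the construction independently in each, choosing either orientation.

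*Common phase.* Give link $k$ a delay $B$ uniform on $\{0,1\}$, and make all other delays uniform on $\{0,2\}$. Use the offsets above with $1/2$ in place of $\varepsilon$. With $B'=\mathbf 1\{\Theta\ge1/2\}$, the triple of remainders is $(B+B',B,B')$, which is symmetric. ∎

Taking all $\lambda_j=0$ completes the proof of Theorem 1. With loss, the construction limits every way of combining the two kinds of measurement.

**Corollary 1:** *In a pair of networks from Theorem 3, give each link $j$ any drop probability $\lambda_j$, the same in both. Every classifier using $n$ probes has the same two error probabilities as some randomized classifier that sees only losses. These error probabilities sum to at least $(1-\lambda_k)^n$.*

**Proof:** The vector $X$ is independent of the losses and has the same law in both networks. A classifier that sees only losses can therefore simulate it. For the bound, couple the networks to have the same $X$ and the same drops on each link. Their observations coincide unless link $k$ drops a probe. ∎

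The same proof applies to the indicators $I_i$ in the example of Section III with $\rho=1/10$. There, loss and utilization together require $\Omega(1/\lambda_k)$ probes, however large the interior delay.

### B. Hiding a Prescribed Link

The links hidden in Theorem 3 never delay a probe by two ticks or more. One might hope that a link with occasional long delays is always visible. The next result shows that, for a broad family of laws, the variance alone decides this.

**Theorem 4:** *Let $\nu$ be a law on $\{0,1,2,\dots\}$ with $1/2\le\nu(0)<1$, a finite exponential moment, and standard deviation $\sigma$. Assume a fixed phase. The class of networks whose interior links all have delay law $\nu$ is identifiable if $\sigma>1/2$. It is not identifiable if $\sigma<1/2$, even for three receivers with zero offsets.*

For example, a link that holds one probe in 500 for ten ticks can be hidden exactly. The proof builds a copy of the link out of rounding errors. The first lemma describes the responses to a sub-tick delay that a leaf link can produce.

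**Lemma 1:** *Let $T_0\equiv1$, and let $T_1,T_2,\ldots:[0,1)\to[0,1]$ be nondecreasing and right-continuous. Suppose that $\sup T_{j+1}\le\inf T_j$ for all $j$, and that $\sup T_j\to0$. Then there is a random variable $W\ge0$ with $P[W=0]=1-\sup T_1$ and*

$$P[\lfloor u+W\rfloor\ge j]=T_j(u),\qquad j\ge0,\ u\in[0,1).$$

**Proof:** Write each $w>0$ uniquely as $j-u$, with $j\ge1$ and $u\in[0,1)$. The function $w\mapsto T_j(u)$ is nonincreasing, left-continuous and tends to zero. It therefore equals $P[W\ge w]$ for some $W\ge0$, which has the stated properties. ∎

The second lemma reproduces a covariance structure with bounded monotone functions of one uniform variable. Let $Z\sim\nu$, let $b>1$ satisfy $Eb^{2Z}<\infty$, and define

$$Q_j=\sum_{0\le m<j}b^m\mathbf 1\{Z>m\},\qquad Q=\lim_jQ_j,\qquad\omega^2=\operatorname{Var}Q.$$

**Lemma 2:** *Let $U$ be uniform on $[0,1)$. There are nondecreasing right-continuous functions $\xi_0\equiv0,\xi_1,\xi_2,\dots$ on $[0,1)$, all constant on one interval $[0,u_0)$ with $u_0>0$, such that*

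$$E\xi_j(U)=0,\qquad E\,\xi_j(U)\xi_{j'}(U)=\operatorname{Cov}(Q_j,Q_{j'}),\qquad-\omega\frac{EQ_j}{EQ}\le\xi_j\le\omega .$$

The proof is in the Appendix.

**Proof of Theorem 4:** For $\sigma>1/2$, use Theorem 2(i),(iii) and (1).

Suppose $\sigma<1/2$. As $b\downarrow1$, dominated convergence gives $Q\to Z$ in $L^2$. We may therefore fix $b>1$ with

$$(1+b)\,\omega<1.\tag{5}$$

By Cauchy–Schwarz, $(EQ)^2\le P[Z>0]\,EQ^2\le EQ^2/2$. Hence $EQ\le\omega$.

Let $G$ be integer-valued and independent of $Z$, with $P[G\ge j]=b^{-j}$ for $j\ge0$. Then

$$P[Z+G\ge j\mid Z]=b^{\min(Z,j)-j}=b^{-j}\big(1+(b-1)Q_j\big).\tag{6}$$

We imitate this conditional probability by

$$T_j(u)=b^{-j}\Big(1+(b-1)\big(EQ_j+\xi_j(u)\big)\Big).\tag{7}$$

These functions are positive by (5). They decay geometrically in $j$, and $T_0\equiv1$. By the bounds in Lemma 2, the inequality $\sup T_{j+1}<\inf T_j$ follows from

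$$EQ_{j+1}-bEQ_j+\omega+b\omega\frac{EQ_j}{EQ}<1.\tag{8}$$

Put $q_j=P[Z>j]$. We have $Q_{j+1}-bQ_j\le\mathbf 1\{Z>j\}$ and $EQ_j\le EQ-q_j$. The left side of (8) is thus at most

$$(1+b)\omega+q_j\Big(1-\frac{b\omega}{EQ}\Big)\le(1+b)\omega<1.$$

Lemma 1 now gives a delay $W$ with an atom at zero and finite variance.

Take copies $W_1,W_3$ of $W$, copies $G_1,G_2,G_3$ of $G$, and $Z,Z'\sim\nu$, all independent of each other and of $U$. The expressions (6) and (7) have the same means and mixed second moments. Hence, for all $j,j'\ge0$,

$$P\big[\lfloor U+W_1\rfloor\ge j,\ \lfloor U+W_3\rfloor\ge j'\big]=E\,T_j(U)T_{j'}(U)=P[Z'+G_1\ge j,\ Z'+G_3\ge j'].$$

Replacing $U$ by $U\mathbf 1\{U\ge u_0\}$ changes no $T_j(U)$ and creates an atom at zero. Use this variable as $Z_{\rm top}$. Put $Z_{\rm mid}=Z$, and take leaf delays $W_1,G_2,W_3$ and zero offsets. Since $Z$ and $G_2$ are integers and $Z_{\rm top}<1$,

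$$(X_1,X_2,X_3)\overset d=(Z+Z'+G_1,\ Z+G_2,\ Z'+G_3).$$

This triple is symmetric, so the lossless network and its mirror are indistinguishable. ∎

## V. ANALYSIS OF THE NUMBER OF PROBES

Throughout this section the phase is fixed, $1<s\le\kappa$, and $0<\delta\le1/2$. Let $\mathcal C(N,s,\kappa,p)$ consist of the networks with $N$ receivers, binary or not, in which:

- $\sigma_k\ge s$ on every interior link;
- $1+\|Y_i-EY_i\|_4\le\kappa$ for every receiver $i$;
- for all distinct $i,j,l$, with probability at least $p$ a probe reaches all three and has $Y_l=0$.

In a lossless network, the last condition says that each path is idle with probability at least $p$.

### A. Performance of CC

To estimate $C(i,j|l)$, we keep the probes that reached $i,j,l$ and gave the smallest reading seen at $l$. We apply a median-of-means covariance estimator to them, and run CC with $t=1/4+(s^2-s)/2$.

**Theorem 5:** *There is an absolute constant $c$ with the following properties.*

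*(i) On $\mathcal C(N,s,\kappa,p)$, CC has error probability at most $\delta$ when*

$$n\ge\frac{c\,\kappa^4}{(s^2-s)^2}\cdot\frac1p\log\frac N\delta .$$

*(ii) On the lossless members of the class, $c\,(\kappa/s)^4\log(N/\delta)$ probes suffice for a classifier based on plain covariances, provided $\kappa\le s^2/8$. If delays are observed exactly, this number suffices for every $\kappa$.*

The estimator and the proof are in the Appendix. Part (ii) is the usual covariance method, stated for comparison.

### B. A Lower Bound for All Classifiers

CC discards the probes that were delayed on the way to $l$, and on a long busy path these are almost all of them. We now show that the resulting factor $1/p$ is unavoidable. We also show that the condition $\kappa\le s^2/8$ in Theorem 5(ii) is sharp up to its constant.

**Theorem 6:** *There is an absolute constant $c_1$ such that, if $\kappa\ge c_1s^2$ and $0<p\le1/(400s^2)$, every classifier with error probability at most $\delta$ on all lossless members of $\mathcal C(N,s,\kappa,p)$ needs*

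$$n\ge\frac1{96\,s\,p}\log\frac N{20\,\delta}.$$

**Proof:** We define a symmetric triple, and then a network whose readings reproduce it except when the root link is idle.

*The symmetric triple.* Put

$$D=\lceil2s\rceil+1\le4s,\qquad\gamma=\frac1{5D},\qquad\theta=e^{-4\gamma/D},\qquad\eta=6Dp\le\frac1{4D}.$$

Take the following independent variables. Let $Z,Z'$ be uniform on $\{0,D\}$, and $G_2,G_3$ uniform on $\{0,\dots,D-1\}$. Let $M$ have probabilities $\mu(m)\propto\theta^{|m-m_0|}$ on the integers $m\ge0$, for a real $m_0\ge0$. Write $M'=M+Z'$.

The probability $P[M'<D]$ is continuous in $m_0$ and tends to zero as $m_0\to\infty$. At $m_0=0$ it equals $(1-e^{-4\gamma})/2\ge1/(4D)$. Choose $m_0$ so that it equals $\eta$.

The triple

$$X^*=(M+Z+Z',\ M+Z+G_2,\ M+Z'+G_3)$$

is symmetric. With $H=G_2+D-Z'$, it can be rewritten as

$$X^*=(M'+Z,\ M'+Z+H-D,\ M'+G_3).\tag{9}$$

*Realization by rounding.* For $m\ge D$, let

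$$\pi(m)=P[Z'=0\mid M'=m]=\frac{\mu(m)}{\mu(m)+\mu(m-D)}.$$

The log-odds of $\pi(m)$ are at most $4\gamma$ in absolute value, so $|\pi(m)-1/2|\le\gamma$. Also $P[H\ge j\mid M'=m]=F_j(\pi(m))$, where

$$F_j(u)=u\,P[G_2+D\ge j]+(1-u)\,P[G_2\ge j].$$

Each $F_j$ is affine with slope in $[0,1]$. We have $F_j(1/2)=1-j/(2D)$ for $0\le j\le2D$, and $F_j\equiv0$ for $j\ge2D$.

Put $T_j(u)=F_j(\bar u)$, where $\bar u$ is the point of $[1/2-\gamma,1/2+\gamma]$ nearest to $u$. Since $2\gamma<1/(2D)$, Lemma 1 applies. It gives a delay $W\le2D$ with

$$P[W=0]=\frac{1/2-\gamma}{D}\ge\frac1{3D}.$$

Take $W$ independent of the other variables. Define a network by

$$Z_{\rm top}=\begin{cases}M'+\pi(M'),&M'\ge D,\\0,&M'<D,\end{cases}\qquad Z_{\rm mid}=Z,$$

with leaf delays $0,W,G_3$ and offsets $0,-D,0$. Given $M'=m\ge D$, its readings are

$$\big(m+Z,\ m+Z+\lfloor\pi(m)+W\rfloor-D,\ m+G_3\big).$$

By (9) and the choice of $W$, this has the conditional law of $X^*$. The law of the readings is therefore within total variation distance $\eta$ of a symmetric law. Hence it is within $2\eta$ of the law in the mirror network.

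*Membership in the class.* Each receiver's path is idle with probability at least $\eta/(6D)=p$. The delay $Z_{\rm mid}$ has standard deviation $D/2\ge s$. Given $M$, the two equally likely values of $Z_{\rm top}$ differ by at least $D-1$, so $Z_{\rm top}$ also has standard deviation at least $s$.

For the moment condition, we have $|Y_i-M|\le5D$ and

$$E|M-m_0|^4\le\frac{2\sum_{j\ge0}(j+1)^4\theta^j}{\theta/(1-\theta)}\le\frac{48}{\theta(1-\theta)^4}=O(D^8).$$

Thus $1+\|Y_i-EY_i\|_4\le c_1s^2$ for an absolute constant $c_1$.

*Many receivers.* Let $g=\lfloor N/3\rfloor\ge N/5$. If $N>3$, attach $g$ independent copies of this network to one branch point. Join the source and any remaining receivers to that point by links without delay. If $N=3$, use one copy alone. Replace each copy by its mirror independently with probability $1/2$. All resulting networks belong to the class.

The $n$ observations of one copy and of its mirror can be coupled to agree with probability at least $(1-2\eta)^n$. The Bayes error $\epsilon$ for that copy's orientation is therefore at least $\frac12(1-2\eta)^n\ge\frac12e^{-4\eta n}$.

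By independence, the best probability of finding all orientations is $(1-\epsilon)^g$. For this to be at least $1-\delta$, we need $g\epsilon\le-\log(1-\delta)\le2\delta$. Hence $4\eta n\ge\log(g/(4\delta))$. Since $\eta\le24sp$, the theorem follows. ∎

## VI. CONCLUSIONS

For independent link delays and a fixed phase, clock resolution divides worst-case inference on lossless trees into three regimes. We state them with $s$ and $\kappa$ in units of time.

- If $\tau$ is below a constant multiple of $s^2/\kappa$, the covariance method keeps the guarantee it has for exact delays.
- If $\tau$ is above a larger multiple of $s^2/\kappa$ but below $s$, the tree is identifiable. However, the number of probes must grow inversely with the idle probability.
- If $\tau>s$, no number of probes suffices.

Random phases improve the limit. For binary trees, a common random phase doubles the critical tick, and independent phases remove the obstruction altogether.

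We have not determined the optimal dependence of the number of probes on $s$ and $\kappa$, or the exact common-phase threshold for non-binary trees.

## APPENDIX

**Proof of Lemma 2.** We combine two classical devices: the orthogonal expansion associated with hazard rates (see [8]), and the transformation of a Brownian bridge into a Brownian motion [3]. The identities we need are verified directly.

*Expansion of the covariances.* Let $q_i=P[Z>i]$ and $I=\{i\ge0:q_i>0\}$. Sums over $i$ below are restricted to $I$. Put $M_{-1}=1$ and $M_i=\mathbf 1\{Z>i\}/q_i$. Then $EM_i=1$, and $EM_iM_{i'}=1/q_i$ for $i\le i'$. The increments $\Delta_i=M_i-M_{i-1}$ are therefore centered and orthogonal.

Let $r_i=\sum_{m\ge i}b^mq_m=EQ-EQ_i$. Substituting $\mathbf 1\{Z>m\}=q_m(1+\sum_{i\le m}\Delta_i)$ into the definition of $Q_j$ gives

$$Q_j-EQ_j=\sum_{i<j}(r_i-r_j)\Delta_i .$$

For $i\in I$, define $v_i=r_i^2E\Delta_i^2$ and $g_j(i)=\max(1-r_j/r_i,0)$. Put $g_j(i)=0$ for $i\notin I$. Then $g_j(i)$ is nonincreasing in $i$, vanishes for $i\ge j$, and has $g_j(0)=EQ_j/EQ$. By orthogonality,

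$$\operatorname{Cov}(Q_j,Q_{j'})=\sum_iv_i\,g_j(i)\,g_{j'}(i).\tag{10}$$

Letting $j=j'\to\infty$ shows that $\sum_iv_i=\omega^2$. Also $v_0>0$, since $0<q_0<1$.

*Monotone realization.* Put $t_i=v_0+\dots+v_i$ and $u_i=t_i/(\omega^2+t_i)$. The $u_i$ are positive and nondecreasing. Define

$$\beta_i(u)=\begin{cases}-\omega,&u<u_i,\\ t_i/\omega,&u\ge u_i.\end{cases}$$

Then $|\beta_i|\le\omega$ and $E\beta_i(U)=0$. For $i\le i'$, the function $\beta_{i'}+\omega$ vanishes wherever $\beta_i\ne t_i/\omega$. Hence

$$E\beta_i\beta_{i'}=E\,\beta_i(\beta_{i'}+\omega)=\frac{t_i}{\omega}\,E(\beta_{i'}+\omega)=t_i .$$

With $\beta_{-1}=0$, the increments $\beta_i-\beta_{i-1}$ are thus orthogonal with variances $v_i$. Define the finite sums

$$\xi_j=\sum_ig_j(i)(\beta_i-\beta_{i-1})=\sum_i\big(g_j(i)-g_j(i+1)\big)\beta_i .$$

The first form and (10) give the required means and covariances. In the second form, the coefficients are nonnegative and sum to $EQ_j/EQ\le1$. This gives monotonicity, right-continuity, the two bounds, and constancy on $[0,u_0)$. ∎

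**Proof of Theorem 5.** We use the standard median-of-means method (see [12]). Consider independent copies of a pair $(A,B)$, each coordinate of which is within $\kappa$ of a constant in $L^4$. For two copies, $(A-A')(B-B')/2$ has mean $\operatorname{Cov}(A,B)$ and second moment at most $4\kappa^4$.

Average this statistic over $m=\lceil32\kappa^4/\varepsilon^2\rceil$ disjoint couples. By Chebyshev's inequality, the average has error at least $\varepsilon$ with probability at most $1/8$. Now take the median of $K=\lceil4\log(2N^3/\delta)\rceil$ independent averages. This uses $2mK$ observations. By Hoeffding's inequality, its error is at least $\varepsilon$ with probability at most $e^{-K/4}$.

(i) Fix $i,j,l$, and let $S=Y_i-Y_{a(i,l)}$. This variable is independent of $E_l$, and Jensen's inequality gives $\|S-ES\|_4\le\|Y_i-EY_i\|_4$. On $E_l$ we have $|X_i-d_i-S|<1$. So, conditionally on $E_l$, the reading $X_i$ is within $\kappa$ of a constant in $L^4$. The same holds for $X_j$.

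Take $\varepsilon=(s^2-s)/2$ and $n\ge4mK/p$. Call a probe *useful* if it reaches $i,j,l$ and satisfies $E_l$. By the Chernoff bound, there are fewer than $2mK$ useful probes with probability at most $e^{-mK/2}\le e^{-K/4}$.

Whenever a useful probe exists, the smallest reading seen at $l$ is the true minimum, and the probes we keep are exactly the useful ones. Given which probes are useful, their readings are independent with the law of $X$ conditional on $E_l$. Apply the estimator to the first $2mK$ of them.

A union bound shows that all estimates have error below $\varepsilon$, except with probability at most $2N^3e^{-K/4}\le\delta$. By Theorem 2, the true values exceed $1/4+2\varepsilon$ when $ij|l$ holds, and are at most $1/4$ otherwise. CC with threshold $1/4+\varepsilon$ therefore returns the correct tree. Since $\kappa\ge s$, the quantity $4mK/p$ has the stated order.

(ii) Without conditioning, $X_i$ is again within $\kappa$ of a constant in $L^4$. For $k=a(i,j)$, we have $\operatorname{Cov}(X_i,X_j)=\operatorname{Cov}(h_{ik}(Y_k),h_{jk}(Y_k))$. By (2),

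$$|\operatorname{Cov}(X_i,X_j)-\operatorname{Var}Y_k|\le\sqrt{\operatorname{Var}Y_k}+\tfrac14\le\kappa\le s^2/8 .$$

With exact delays this bias is zero for every $\kappa$.

Estimate all covariances with $\varepsilon=s^2/10$. With probability at least $1-\delta$, this determines each difference $\operatorname{Var}Y_{a(i,j)}-\operatorname{Var}Y_{a(i,l)}$ to within $0.45s^2$. The difference is at least $s^2$ if $ij|l$ holds, and at most zero otherwise. Comparing it with $s^2/2$ and using (1) recovers the tree. ∎
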